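# Optimal Approximate Tracking of Evolving Ferromagnetic Ising Models from One Sample per Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the recovery of an Ising graph that changes while it is observed. Each graph yields one sample, so almost everything known about the current graph is side information from its predecessors. The graphs have $p$ nodes, degree at most $d$, no external field, and a known coupling $\lambda>0$ on every edge, with $d\ge3$ and $\lambda$ fixed as $p\to\infty$. Let $I$ be the mutual information between adjacent spins in the plus state of the $d$-regular tree. At every temperature, the optimal recovery delay is shown to be $\log p/I$. If $o(p)$ edges change per step, a decoder with $O(p^2\log p)$ operations recovers all but $\epsilon p$ of the neighborhoods that have lasted $(1+\epsilon)\log p/I$ steps, even when the changes depend on past samples. No decoder achieves a smaller constant. Consequently, if each graph has at most $k\le dp/2$ edges and each step rewires only pairs inside a known set of $\bar q$ nodes, the minimax edit distance is $\min\{k,\ d\bar q\log p/(2I)\}+o(p)$.**

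## I. Introduction

Networks that are modeled by graphical models, such as social and regulatory networks, rarely stay fixed while data are collected. Their successive states are partially identical graphs, and each state may be observed only once. The changes may also respond to the data, as when ties form between individuals who have behaved alike.

Sihag and Tajer [1] studied two partially identical Ising models under an approximate recovery criterion. They bounded the sample complexity when each model is side information for the other. Their conditions agree in order in one weak-coupling regime, and the level of similarity does not affect that order. We ask how much side information is worth when it is essentially the only information available: how accurately can the current graph be recovered from one sample of each graph in a sequence?

We answer this question with the exact constant, for uniform ferromagnetic couplings and fixed degree. Recovering a new neighborhood takes $\log p/I$ samples, where $I$ is explicit. Those samples may all come from different graphs, as long as the graphs drift slowly. A decoder with nearly quadratic running time attains this limit on arbitrary bounded-degree graphs.

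For one fixed graph, necessary conditions are given in [2] for exact recovery and in [3] for approximate recovery. Efficient algorithms with $O(\log p)$ samples appear in [4]–[6]. The constants in these upper and lower bounds differ by factors exponential in $\lambda d$. At low temperature, long-range correlations defeat several simple algorithms [7]. Time-varying Ising models are estimated by smoothed or fused logistic regression in [8] and [9], and transfer from auxiliary models is analyzed in [10]. These studies do not determine the optimal delay. A threshold of the form $\log p/I$ is known for database alignment [11], where different matched pairs are independent.

Our decoder uses a weight-conserving update that resembles Horstein's feedback scheme [12], with restarts in the spirit of [13]. It differs from the multiplicative-weights regression of [6]. Its analysis needs the fact that a ferromagnet looks, around most edges, like a mixture of only two phases. For locally tree-like graphs, results of this kind are in [14] and [15]. We prove the version needed for arbitrary graphs by combining methods from [16]–[20].

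## II. Graph Model

Let $V\triangleq\{1,\dots,p\}$. Throughout, $d\ge3$ and $\lambda>0$ are fixed and known, logarithms are natural, and $p\to\infty$. A graph $\mathcal G=(V,E)$ of maximum degree at most $d$ defines the distribution
$$f_{\mathcal G}(\mathbf x)=\frac1{Z_{\mathcal G}}\exp\Big(\lambda\sum_{uv\in E}x_ux_v\Big),\qquad \mathbf x\in\{-1,1\}^p. \tag{1}$$

At time $t$ the graph is $\mathcal G_t=(V,E_t)$, and $\mathcal N_t(u)$ is the neighborhood of $u$. Let $\mathcal F_t$ be generated by $\mathcal G_1,\dots,\mathcal G_t$ and the samples $\mathbf X^1,\dots,\mathbf X^{t-1}$. Given $\mathcal F_t$, the sample $\mathbf X^t$ has law $f_{\mathcal G_t}$. Each graph may depend arbitrarily on earlier samples.

Every positive law on $\{-1,1\}^2$ has the form
$$\pi_{K,g,g'}(x,y)\propto\exp(Kxy+gx+g'y).$$
We write $\mathsf I(\nu)$ for the mutual information between the two coordinates under $\nu$. Let $\phi(x)\triangleq\operatorname{artanh}(\tanh\lambda\tanh x)$, and let $h$ be the largest solution of $h=(d-1)\phi(h)$. Define
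$$I\triangleq\mathsf I(\pi_{\lambda,h,h}),\qquad n_\star\triangleq\frac{\log p}{I}. \tag{2}$$
The law $\pi_{\lambda,h,h}$ is the edge marginal of the plus state on the $d$-regular tree.

## III. Problem Formulation

### A. Graph Similarity Models

**Definition 1.** *Two graphs are strongly $\eta$-similar if every node in some cluster of $\lfloor\eta p\rfloor$ nodes has the same neighborhood in both.*

Put $\bar q\triangleq p-\lfloor\eta p\rfloor$. The definition in [1] asks only that the graphs agree inside the cluster. It implies Definition 1 with $\bar q$ multiplied by at most $2d+1$.

The class $\bar{\mathcal I}$ consists of all graph processes in which each graph has degree at most $d$ and at most $k\le dp/2$ edges, and consecutive graphs are strongly $\eta$-similar. The cluster may change at every step. Both $k$ and $\eta$ may depend on $p$.

### B. Recovery Criterion

At a time $T\ge2n_\star+1$, a decoder maps $\mathbf X^1,\dots,\mathbf X^T$ to an estimate $\hat E_T$. Define
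$$\mathsf P(\bar{\mathcal I},z)\triangleq\inf_{\text{decoders}}\ \sup_{\bar{\mathcal I}}\ \mathbb P\big[\,|E_T\,\Delta\,\hat E_T|>z\,\big]. \tag{3}$$
In (3), as in [1], the decoder knows the clusters. We also consider decoders that output neighborhoods $\hat{\mathcal N}(u)$. For these we count the nodes with $\hat{\mathcal N}(u)\ne\mathcal N_T(u)$.

**Definition 2.** *Given $\epsilon\in(0,1)$, let $\tau\triangleq\lceil(1+\epsilon)n_\star\rceil$ and $m\triangleq\lceil\sqrt{\log p}\,\rceil$. A node is settled at time $T$ if each of its edges in $\mathcal G_T$ belongs to all of the last $\tau$ graphs, and its neighborhood is the same in the last $m$ graphs.*

## IV. Main Results

This section states the results. The proofs are in the appendices.

### A. Sufficient Conditions

**Theorem 1.** *For every $\epsilon\in(0,1)$ there are $\delta>0$ and a decoder with the following property. Suppose that the graphs have degree at most $d$ and always satisfy*
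$$\sum_{t=T-\tau+2}^{T}|E_t\,\Delta\,E_{t-1}|\le\delta\,p\log p. \tag{4}$$
*Then, with probability $1-o(1)$ uniformly over such processes, $\hat{\mathcal N}(u)=\mathcal N_T(u)$ for all but $\epsilon p$ settled nodes. The decoder reads only the last $\tau$ samples, needs no knowledge of the clusters, and uses $O(p^2\log p)$ arithmetic operations.*

Condition (4) holds if $o(p)$ edges change per step. It also allows a bounded number of arbitrary changes. The constant in the running time depends on $d$, $\lambda$ and $\epsilon$, and it is large.

The main difficulty arises at low temperature. Linearly many nodes can then be correlated with $u$, and a few edge changes can alter which nodes these are. The decoder assigns a weight to each candidate neighbor of $u$ and updates the weights so that their sum never exceeds one, whatever the data. False candidates therefore need no probabilistic analysis. We show that the log-weight of a typical true neighbor grows at rate almost $I$ or more, starting from $-\log p$.

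### B. Necessary Conditions

Define
$$z_\star\triangleq\min\Big\{k,\ \frac{d\,\bar q\,\log p}{2I}\Big\}. \tag{5}$$

**Theorem 2.** *For every $\epsilon>0$ there is a process in $\bar{\mathcal I}$, independent of past samples, for which every decoder satisfies*
$$|E_T\,\Delta\,\hat E_T|>z_\star-\epsilon p$$
*with probability $1-o(1)$. If $k=\lfloor dp/2\rfloor$, every decoder also gets at least $\min\{p,\bar qn_\star\}-\epsilon p$ neighborhoods wrong with probability $1-o(1)$. Both claims hold even if the clusters are known.*

The two theorems match.

**Corollary 1 (Optimal Distortion).** *For every $\epsilon>0$,*
$$\mathsf P(\bar{\mathcal I},z_\star+\epsilon p)\to0\qquad\text{and}\qquad\mathsf P(\bar{\mathcal I},z_\star-\epsilon p)\to1.$$
*If $k=\lfloor dp/2\rfloor$, the minimax number of wrong neighborhoods is $\min\{p,\bar qn_\star\}+o(p)$ in the same sense, whether or not the clusters are known. Both upper bounds are attained with $O(p^2\log p)$ operations.*

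In particular, the constant $1/I$ in the window length of Theorem 1 cannot be reduced. For $k$ proportional to $p$, distortion $o(p)$ is achievable exactly when $1-\eta=o(1/\log p)$. Once $\bar q\ge2kI/(d\log p)$, no decoder improves on the empty graph by more than $o(p)$ in the worst case.

Table I evaluates (2) in three regimes. Limits in $d$ are taken after the limit in $p$, and $M$ is the largest root of $M=\tanh(\beta M)$.

**TABLE I. Optimal delay divided by $\log p$.**

| Parameters | $1/I$ |
|---|---|
| $(d-1)\tanh\lambda\le1$ | $1/(\lambda\tanh\lambda-\log\cosh\lambda)$ |
| $\lambda=\beta/d$, $d\to\infty$ | $\sim 2d^2/\big(\beta^2(1-M^2)^2\big)$ |
| $\lambda$ fixed, $d\to\infty$ | $\sim e^{4\lambda(d-1)}/(4\lambda-1+e^{-4\lambda})$ |

A sequence with a single change gives the two-graph problem.

**Corollary 2 (Two Graphs).** *Consider two strongly $\eta$-similar graphs with a known cluster, degree at most $d$, and at most $k\le dp/2$ edges. Take $\lfloor\alpha n_\star\rfloor$ independent samples from each, where $\alpha>0$ is fixed. Up to $o(p)$, the minimax value of $\max_i|E_i\,\Delta\,\hat E_i|$ is*
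$$k\ \text{ if }\alpha<\tfrac12,\qquad \min\{k,d\bar q/2\}\ \text{ if }\tfrac12<\alpha<1,\qquad 0\ \text{ if }\alpha>1.$$

The lower bound for $\alpha<1/2$ uses two identical graphs. For fixed $\lambda$ and large $d$, it exceeds the sufficient condition of order $de^{2\lambda d}\log p$ stated in [1, Theorem 1]. That condition therefore cannot hold in this range for independent samples and $k$ proportional to $p$.

## V. Conclusion

We have determined the optimal delay and distortion for tracking bounded-degree Ising graphs with a uniform ferromagnetic coupling, and attained them efficiently at every temperature. The results assume fixed $d$ and $\lambda$ and have additive error $o(p)$. They do not give the order of the distortion when $\bar q=o(p/\log p)$. The exact edit distance with unknown clusters, or under the weaker similarity notion of [1], also remains open.

## Appendix A. The Law of an Edge Given Distant Spins

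Constants $C$ depend only on $d$ and $\lambda$. We use three standard facts about ferromagnets [21], [22].

- **FKG.** Spins are positively correlated, and the law increases stochastically with the fields and the pinned values.
- **Griffiths.** For nonnegative fields, products of spins have nonnegative means and covariances. Their means increase with the fields and couplings.
- **GHS.** For nonnegative fields, each mean spin is concave along nonnegative directions of the field vector.

Fix an integer $R\ge1$. For an edge $e=uv$, let $\Lambda_e$ be the set of nodes at distance less than $R$ from $\{u,v\}$, so that $|\Lambda_e|\le2d^R$. Let $\mu_e^\xi$ be the law of $(X_u,X_v)$ given the spins $\xi$ outside $\Lambda_e$. Write $\mu_e$ for the case $\xi\equiv+1$.

Over all graphs of degree at most $d$, the laws $\mu_e$ form a finite set $\mathcal P_R$. Their entries are at least $c_0\triangleq(1+e^{2\lambda d})^{-2}$. For $\mu\in\mathcal P_R$, let $\mathcal S(\mu)$ be the segment of laws
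$$\nu_s(x,y)=\tfrac{1+s}2\,\mu(x,y)+\tfrac{1-s}2\,\mu(-x,-y),\qquad s\in[-1,1].$$
Set $h_0=\infty$ and $h_{j+1}=(d-1)\phi(h_j)$. Then $h_j\downarrow h$.

**Lemma 1.** *If $\mu\in\mathcal P_R$ and $\nu\in\mathcal S(\mu)$, then $\mathsf I(\nu)\ge\mathsf I(\pi_{\lambda,h_R,h_R})$. This bound tends to $I$ as $R\to\infty$.*

*Proof.* **Step 1: the parameters of $\mu$.** Write $\mu=\mu_e=\pi_{K,g,g'}$, with means $M_u,M_v$ and correlation $c$. By Griffiths,
$$c\ge\tanh\lambda,\qquad M_u\ge cM_v,\qquad M_v\ge cM_u.$$
The last two inequalities are equivalent to $g,g'\ge0$. Deleting $e$ gives the pair law $\pi_{K-\lambda,g,g'}$, so $K\ge\lambda$ by FKG.

To bound the fields we use Weitz's recursion [23]. Call half the log-odds of a spin its effective field. Consider a model with coupling $\lambda$, arbitrary external fields, degree at most $d$, and a root of degree at most $d-1$. Suppose all pinned spins are at distance at least $j$ from the root. We claim that changing their values moves the root's effective field by at most $2h_j$.

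This is trivial for $j=0$. For $j\ge1$, delete the root and switch the fields it exerts on its neighbors from $-\lambda$ to $\lambda$, one at a time. Telescoping writes the root's effective field as a constant plus $\sum_i\phi(a_i)$. Here $a_i$ is the effective field of neighbor $i$ in a model without the root, whose external fields do not depend on the pinned values. Since $\phi'$ is even and decreases on $[0,\infty)$, we have $|\phi(a)-\phi(a')|\le2\phi(|a-a'|/2)$. The claim follows by induction.

Apply the claim in $\mathcal G-e$ to the all-plus and all-minus boundaries. By symmetry, the effective field of $u$ under the plus boundary is at most $h_R$. That field equals
$$g+\operatorname{artanh}\big(\tanh(K-\lambda)\tanh g'\big)\ge g.$$
The same argument applies to $v$. Hence
$$K\ge\lambda,\qquad 0\le g,g'\le h_R. \tag{6}$$

**Step 2: mixtures satisfy (6).** By symmetry it suffices to treat $s\in[0,1]$. The quantity
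$$\nu_s(+,+)\nu_s(-,-)-e^{4\lambda}\nu_s(+,-)\nu_s(-,+)$$
is affine in $s^2$. It is nonnegative at $s=1$ by (6), and at $s=0$ because $c\ge\tanh\lambda$. So $\nu_s$ has coupling at least $\lambda$.

The two fields of $\nu_s$ are
$$\tfrac12\big[\operatorname{artanh}(sa)\pm\operatorname{artanh}(sb)\big],\qquad a=\tanh(g+g'),\quad b=\tanh(g-g').$$
Since $a\ge|b|$, both are nondecreasing in $s$. They therefore lie in $[0,h_R]$.

**Step 3: monotonicity.** Let $\imath(x,y)$ be the information density of $\pi_{K,g,g'}$. Then $\partial_K\mathsf I=\operatorname{Cov}(xy,\imath)$. For $K>0$, $\imath$ is negative when $x\ne y$ and has nonnegative mean, so this covariance is positive. We may therefore lower $K$ to $\lambda$.

Now vary $g\ge0$ with $g'\ge0$ fixed. The channel from $x$ to $y$ is unchanged, and $\mathbb P[x=1]$ increases with $g$. Mutual information is concave in this probability. At $g=0$ the output has field $g'$, and the derivative in this probability is the difference of the two conditional divergences:
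$$\int_0^\lambda r\operatorname{sech}^2(g'+r)\,dr-\int_0^\lambda r\operatorname{sech}^2(g'-r)\,dr\le0.$$
Thus $\mathsf I$ is nonincreasing in $g\ge0$, and likewise in $g'$. Raising both to $h_R$ proves the lemma. ∎

Define
$$\Delta_e\triangleq\mathbb E\min_{\nu\in\mathcal S(\mu_e)}\|\mu_e^\xi-\nu\|_1,$$
where $\xi$ is drawn from $f_{\mathcal G}$.

**Lemma 2.** *Every graph of degree at most $d$ satisfies $\sum_{e\in E}\Delta_e\le CpR^{-1/26}$.*

*Proof.* Let $c_e(B)$ be the mean of $X_uX_v$ under a uniform external field $B\in[0,1]$. Steps 1 and 2 show that
$$\sum_e\big(c_e(B)-c_e(0)\big)\le CpB^{1/12}. \tag{7}$$
They use two random currents with different parameters, as in [16] and [17].

**Step 1: reduction to two adjacent clusters.** A current $\mathbf n$ on a multigraph with couplings $J_f$ assigns a nonnegative integer to each edge. Its weight is $w(\mathbf n)=\prod_fJ_f^{\mathbf n_f}/\mathbf n_f!$. Its source set $\partial\mathbf n$ consists of the nodes with odd total current. The correlation of spins $a$ and $b$ is the total weight with sources $\{a,b\}$, divided by the total weight with no sources.

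For currents $\mathbf n_1$ on $H_1$ and $\mathbf n_2$ on $H_2\supseteq H_1$, the switching lemma [22], [16] states that
$$\sum_{\substack{\partial\mathbf n_1=\{a,b\}\\ \partial\mathbf n_2=A}}w(\mathbf n_1)w(\mathbf n_2)=\sum_{\substack{\partial\mathbf n_1=\emptyset\\ \partial\mathbf n_2=A\Delta\{a,b\}}}w(\mathbf n_1)w(\mathbf n_2)\,\mathbf 1[a\leftrightarrow b\text{ in }H_1].$$
Connections use the edges where $\mathbf n_1+\mathbf n_2>0$, which we call open.

Form $H_1$ by joining every node of $\mathcal G$ to a new node $o$ with coupling $B/2$. Form $H_2$ by doubling the new edges. These graphs represent the fields $B/2$ and $B$.

Let $W(A;\mathcal E)$ be the total weight of pairs in the event $\mathcal E$ with $\partial\mathbf n_1=\emptyset$ and $\partial\mathbf n_2=A$. Normalize it so that $W(\emptyset;\cdot)$ is a probability measure. Each $W(A;\cdot)$ then has mass at most one.

Let $\mathcal C_u$ be the open cluster of $u$, using only edges of $\mathcal G$. Call a node marked if it has an open edge to $o$, and call a cluster marked if it contains a marked node. Switching gives
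$$c_e(B)-c_e(B/2)\le O_e\triangleq W(\{u,v\};\,\mathcal C_u\ne\mathcal C_v).$$

Let $M_v^S(B)$ be the mean of $X_v$ in $\mathcal G-S$ under the field $B$. By GHS and switching,
$$M_v^S(B)^2\le2M_v^S(B/2)M_v^S(B)\le2W_{\mathcal G-S}(\emptyset;\,\mathcal C_v\text{ marked}). \tag{8}$$

On the event $\mathcal C_u=S$, the currents factorize over $S$ and $V\setminus S$, since the parity constraint at $o$ follows from the others. Therefore
$$O_e=\sum_{S\not\ni v}W(\{u,o\};\,\mathcal C_u=S)\,M_v^S(B).$$
Cauchy–Schwarz and (8) give
$$O_e^2\le2W(\{u,o\};\,\mathcal C_u\ne\mathcal C_v,\ \mathcal C_v\text{ marked})=2\sum_{S\not\ni u}W(\emptyset;\,\mathcal C_v=S,\ S\text{ marked})\,M_u^S(B).$$
A second application gives
$$O_e^4\le8\,W(\emptyset;\mathcal T_e), \tag{9}$$
where $\mathcal T_e$ is the event that $u$ and $v$ lie in distinct marked clusters.

**Step 2: such edges are rare.** We follow the fluctuation argument of [18], which also underlies the two-ghost inequality in [17]. Work under $W(\emptyset;\cdot)$. The mean current on an edge is at most its coupling. So the expected number of marked nodes is at most $3Bp/2$.

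Condition on all parities and on all currents at $o$. This fixes the marked nodes. Call an edge of $\mathcal G$ free if both its currents are even. The other edges are open, and the free edges are independently open with probability $\rho=1-\cosh^{-2}\lambda$.

For a free edge put $y_e=\rho-\mathbf 1[e\text{ open}]$. Let $Y(\mathcal C)$ be the sum of $y_e$ over the free edges touching a cluster $\mathcal C$. Opening a closed edge $e$ reduces the number of marked clusters touching it by one on $\mathcal T_e$, and otherwise leaves that number unchanged. Averaging over the state of each edge gives
$$\mathbb E\sum_{\mathcal C\text{ marked}}Y(\mathcal C)=\rho\sum_eW(\emptyset;\mathcal T_e).$$

Explore the cluster of a marked node $a$, one free edge at a time. The revealed values $y_e$, continued by independent copies, are i.i.d., centered and bounded. Let $\Sigma_j$ be their partial sums, and set $Y_a=\sup_{j\ge1}|\Sigma_j|/j^{2/3}$. Hoeffding's inequality gives $\mathbb EY_a^3\le C$ under the conditioning. Also $|Y(\mathcal C_a)|\le Y_a(d|\mathcal C_a|)^{2/3}$. By the Hölder and Jensen inequalities,
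$$\mathbb E\sum_{\mathcal C\text{ marked}}|Y(\mathcal C)|\le\Big(\mathbb E\sum_{a\text{ marked}}Y_a^3\Big)^{1/3}(dp)^{2/3}\le CpB^{1/3}.$$
With (9) and concavity, this yields $\sum_eO_e\le CpB^{1/12}$. Summing over the fields $B,B/2,B/4,\dots$ proves (7).

**Step 3: from a field to a plus boundary.** We use GHS as in [19]. Let $M_u(B)$ be the mean of $X_u$ under the field $B$. Let $M_{u,j}(B)$ be that mean when all nodes at distance greater than $j$ from $u$ are pinned to $+1$. An extra field $2\lambda d$ on the nodes at distance $j$ dominates this pinning. So FKG and GHS give
$$M_{u,j}(B)-M_u(B)\le2\lambda d\sum_{a:\operatorname{dist}(u,a)=j}\operatorname{Cov}_B(X_u,X_a).$$
The covariances over all $a$ sum to $M_u'(B)\le1/B$. The left side decreases in $j$, so at $j=R-1$ it is at most $2\lambda d/(BR)$.

Let $c_e^+$ be the correlation under $\mu_e$. By Griffiths, adding the field $B$ can only increase it. A monotone coupling with the unpinned model then gives
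$$c_e^+\le c_e(B)+\frac{4\lambda d}{BR}.$$
Taking $B=R^{-12/13}$ and using (7), we obtain
$$\sum_e\big(c_e^+-c_e(0)\big)\le CpR^{-1/13}. \tag{10}$$

**Step 4: from correlations to pair laws.** We use an inequality of Lebowitz [20] and recall its proof. Draw $\mathbf x$ and $\mathbf x'$ independently on $\Lambda_e$, with boundaries $+1$ and $\xi$ respectively. Put $\sigma_a=x_ax_a'$. Given $\sigma$, the law of $\mathbf x$ has nonnegative couplings and fields. Hence
$$\mathbb E\big[x_ux_v(1-\sigma_u\sigma_v)(1\pm\sigma_u)\big]\ge0.$$
In terms of the means and correlations under the two boundaries, this reads
$$|M_u^+M_v^\xi-M_v^+M_u^\xi|\le D\triangleq c_e^+-c_e^\xi.$$

By FKG, $|M_a^\xi|\le M_a^+$ for each node $a$. Assume without loss of generality that $M_u^+\ge M_v^+$. Take $s=M_u^\xi/M_u^+$, or $s=0$ if $M_u^+=0$. In the first case,
$$|M_v^\xi-sM_v^+|\le\min\{D/M_u^+,\ 2M_u^+\}\le\sqrt{2D},$$
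and in the second case the left side is zero. Since $D\le2$,
$$\|\mu_e^\xi-\nu_s\|_1\le D+\sqrt{2D}\le3\sqrt D.$$
Finally, $\mathbb ED=c_e^+-c_e(0)$. Cauchy–Schwarz and (10) finish the proof. ∎

## Appendix B. Proof of Theorem 1

Number the last $\tau$ times $1,\dots,\tau$. Choose constants in the following order.

1. Choose $\gamma\in(0,1)$ with $(1+\epsilon/2)(I-7\gamma)>I$, and put $L=\log(2/(\gamma c_0))$.
2. Choose $R$ so that the bound in Lemma 1 is at least $I-\gamma$ and the bound in Lemma 2 is at most $\epsilon\gamma p/(8L)$.
3. Choose an integer block length $\ell\ge\max\{1,\gamma^{-1}\log|\mathcal P_R|\}$.

Two further constants, $\theta$ and $\delta$, are chosen below. Let $n$ be the largest multiple of $\ell$ that is at most $\tau-m$. For large $p$ we have $n\ge(1+\epsilon/2)n_\star$.

**The update rule.** Fix $\mu\in\mathcal P_R$ and $r=(r_+,r_-)\ge0$ with $r_++r_-\le1$. Let $\nu^*$ minimize
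$$F_r(\nu)=\sum_{x,y}\nu(x,y)\log\frac{\nu(y|x)}{r_y+\gamma}$$
over $\mathcal S(\mu)$. Define
$$\psi_{\mu,r}(x,y)=\log\frac{\nu^*(y|x)}{r_y+\gamma}.$$
Then $|\psi_{\mu,r}|\le L$, and $\psi_{\mu,r}$ is the gradient of $F_r$ at $\nu^*$. First-order optimality, the log-sum inequality and Lemma 1 give, for every $\nu\in\mathcal S(\mu)$,
$$\mathbb E_\nu\psi_{\mu,r}\ge F_r(\nu^*)\ge\mathsf I(\nu^*)-\log(1+2\gamma)\ge I-3\gamma. \tag{11}$$

The difference $F_r(\nu)-\mathbb E_\nu\psi_{\mu,r}$ is the conditional divergence between $\nu(y|x)$ and $\nu^*(y|x)$. By (11), all minimizers therefore have the same conditional law. Compactness then shows that $\psi_{\mu,r}$ is uniformly continuous in $r$.

The decoder reads $\nu^*(y|x)$ from a fixed finite grid of values of $r$. Call the resulting function $\hat\psi_{\mu,r}$. Choose the grid fine enough and $\theta>0$ small enough that
$$\|r-r'\|_1\le2d^R\theta\gamma^{-\ell}\quad\Longrightarrow\quad\|\hat\psi_{\mu,r}-\psi_{\mu,r'}\|_\infty\le\gamma. \tag{12}$$

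**The decoder at node $u$.** Start with an empty list $\mathcal L_u$ and weights $w_v=1/p$ for $v\ne u$. Process the first $n$ samples in blocks of length $\ell$. In each block do the following.

1. Add every $v$ with $w_v>\theta$ to $\mathcal L_u$, and set its weight to zero.
2. For each $\mu\in\mathcal P_R$, make a copy $w^\mu$ of the weights. At each time $t$ in the block, compute $r_y=\sum_vw^\mu_v\,\mathbf 1[X_v^t=y]$. Then multiply each $w_v^\mu$ by $\exp\hat\psi_{\mu,r}(X_u^t,X_v^t)$.
3. Replace $w$ by the average of the copies.

Finally, output the set $A\subseteq\mathcal L_u$ with $|A|\le d$ that maximizes
$$\prod_{t=\tau-m+1}^{\tau}\Big[1+X_u^t\tanh\Big(\lambda\sum_{v\in A}X_v^t\Big)\Big]. \tag{13}$$

After each update, the total weight of a copy is
$$\sum_y\frac{r_y}{r_y+\gamma}\,\nu^*(y|X_u^t)\le1.$$
Each block thus adds at most $1/\theta$ nodes to the list, so $|\mathcal L_u|=O(\log p)$. The work is $O(p\log p)$ per node.

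**True neighbors enter the list.** Condition on $\mathcal F_1$, and fix an ordered pair $(u,v)$ with $e=uv\in E_1$. Say that $e$ is alive at time $t$ if it lies in $E_1,\dots,E_t$. This event is $\mathcal F_t$-measurable.

Suppose $e$ is alive at $t$. Let $\mu$ be the law $\mu_e$ in the first graph of the current block. Let $\Psi_t=\hat\psi_{\mu,r}(X_u^t,X_v^t)$, where $r$ is computed in copy $\mu$.

The weights before this update are $\mathcal F_t$-measurable and at most $\theta\gamma^{-\ell}$. Let $r'$ be computed like $r$, but without the nodes of $\Lambda_e(\mathcal G_t)$. Given $\mathcal F_t$, the vector $r'$ depends only on the spins outside $\Lambda_e(\mathcal G_t)$. Conditioning on those spins and using (11) and (12) gives
$$\mathbb E[\Psi_t\mid\mathcal F_t]\ge I-4\gamma-D_t(e), \tag{14}$$
where
$$D_t(e)\triangleq L\,\Delta_e(\mathcal G_t)+2L\,\mathbf 1[\mu_e(\mathcal G_t)\ne\mu].$$
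If the indicator equals one, (14) holds because $\Psi_t\ge-L$ and $I\le L$. Put $D_t(e)=0$ when $e$ is not alive.

One edge change alters $\mu_e$ for at most $2d^{R+1}$ edges $e$, and it affects only the remainder of its block. By Lemma 2 and (4),
$$\sum_{t\le n}\sum_{e\in E_1}D_t(e)\le\frac{\epsilon\gamma np}8+4L\ell d^{R+1}\delta p\log p\le\frac{\epsilon\gamma np}4,$$
provided $\delta$ is small enough. So at most $\epsilon p/4$ edges have $\sum_tD_t(e)>\gamma n$. Discard their endpoints, which number at most $\epsilon p/2$.

Sum $\Psi_t-\mathbb E[\Psi_t\mid\mathcal F_t]$ over the times $t\le n$ at which $e$ is alive. By Azuma's inequality, this sum is below $-\gamma n$ with probability at most $\exp(-\gamma^2n/(8L^2))=o(1)$. Discard the nodes $u$ for which this happens with some $v$. Their expected number is $o(p)$.

Now suppose that $u$ is not discarded, $e$ is alive at time $n$, and $v\notin\mathcal L_u$. Each averaging step loses at most $\log|\mathcal P_R|\le\gamma\ell$ in log-weight relative to the copy we follow. The final weight of $v$ therefore satisfies
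$$\log w_v\ge-\log p+n(I-7\gamma)>0.$$
This contradicts $w_v\le1$. Hence $\mathcal N_\tau(u)\subseteq\mathcal L_u$ for every settled node that is not discarded.

**The last step is correct.** Condition on $\mathcal F_{\tau-m+1}$, which determines $\mathcal L_u$ and $A_0=\mathcal N_{\tau-m+1}(u)$. Fix a competing set $A\ne A_0$.

At each time, the spin sums over $A$ and $A_0$ differ with conditional probability at least $\sqrt{c_0}$. To see this, condition on all spins except one in $A\,\Delta\,A_0$. As long as the neighborhood of $u$ is $A_0$, the factor of $A_0$ in (13) is twice the true conditional probability of $X_u^t$. So the square root of the ratio of the factors of $A$ and $A_0$ has conditional mean at most $1-c$, for some $c=c(d,\lambda)>0$.

By Markov's inequality and a union bound, the probability that the neighborhood stays $A_0$ and some competitor scores at least as well is at most
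$$(|\mathcal L_u|+1)^d(1-c)^m=o(1).$$

Apart from the first $\epsilon p/2$ discarded nodes, the expected number of settled nodes decoded wrongly is thus $o(p)$. Markov's inequality completes the proof. ∎

## Appendix C. Proof of Theorem 2

**Lemma 3.** *Fix $\epsilon\in(0,1)$. For even $N\to\infty$ there is a family $\mathcal R_N$ of $d$-regular graphs on $N$ nodes with the following property. Let $\mathcal G$ be uniform on $\mathcal R_N$, and take $n\le(1-\epsilon)\log N/I$ independent samples. Then, uniformly over estimates with $|\hat E|\le dN$,*
$$\mathbb P\big[\,|\hat E\cap E|\ge\epsilon N\,\big]=o(1).$$

*Proof.* We may take $n=\lfloor(1-\epsilon)\log N/I\rfloor$ and a deterministic decoder.

Let $\mathcal R_N$ consist of the $d$-regular graphs with two properties. The edge expansion is at least a small fixed constant, and all but $o(N)$ nodes have tree neighborhoods of a slowly growing radius. Almost all $d$-regular graphs qualify, so $|\mathcal R_N|\ge N^{dN/2}e^{-O(N)}$ [24], [25].

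Write $\pi=\pi_{\lambda,h,h}$. Its marginal $\pi_1$ has field $h+\phi(h)=d\phi(h)$. Put
$$\Gamma(x,y)=\frac{\pi(x,y)}{\pi_1(x)\pi_1(y)},\qquad Q=\pi_1^{\otimes N}.$$
On a $d$-regular graph the fields cancel:
$$Q(\mathbf x)\prod_{uv\in E}\Gamma(x_u,x_v)=\exp\Big(\lambda\sum_{uv\in E}x_ux_v-N\Phi\Big). \tag{15}$$
Here
$$\Phi=\frac d2\log\sum_{x,y}e^{\lambda xy+h(x+y)}-(d-1)\log\big(2\cosh(d\phi(h))\big)$$
is the Bethe free energy.

We use two published results. They hold along every sequence from $\mathcal R_N$, and hence uniformly.

- By [19], $\log Z_{\mathcal G}=N\Phi+o(N)$.
- By [14], when $h>0$ the model conditioned on positive total spin converges locally in probability to the plus state. In particular, all but $o(N)$ of its edge marginals are within $o(1)$ of $\pi$.

Let $S$ be the sign of the total spin, with $S=1$ at a tie. Ties have probability $o(1)$, as one sees by conditioning on the complement of a linear-size independent set. Thus, for all but $o(N)$ edges,
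$$\mathbb E\log\Gamma(SX_u,SX_v)=I+o(1). \tag{16}$$
When $h=0$, $\Gamma$ depends only on $xy$, and (16) follows from uniqueness of the Gibbs measure on the tree.

For an edge set $F$, define $\zeta(F)=\mathbb E_Q\prod_{uv\in F}\Gamma(x_u,x_v)$. We use positivity of the loop expansion, as in [26]. Let $M\ge0$ be the mean of $\pi_1$, and put $\chi(x)=(M-x)/\sqrt{1-M^2}$. Then
$$\Gamma(x,y)=1+\varrho\,\chi(x)\chi(y)\quad\text{with }\varrho\ge0,\qquad \chi^2=1+\frac{2M}{\sqrt{1-M^2}}\,\chi.$$
Since $\chi$ is centered, the second identity shows that all its moments are nonnegative. Expanding the product shows that $\zeta$ increases with $F$. So for $F\subseteq E$,
$$1\le\zeta(F)\le\zeta(E)=Z_{\mathcal G}e^{-N\Phi}=e^{o(N)}. \tag{17}$$

For $\mathbf s\in\{-1,1\}^n$, put
$$Q^{\mathbf s}=\prod_tQ(s_t\mathbf X^t),\qquad \Gamma^{\mathbf s}_{uv}=\prod_t\Gamma(s_tX_u^t,s_tX_v^t).$$
By (15) and (17), the likelihood of the data is at most $Q^{\mathbf s}\prod_{e\in E}\Gamma_e^{\mathbf s}$ for every $\mathbf s$.

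Take $\mathbf s$ to be the signs of the samples. By (16) and the law of large numbers, with probability $1-o(1)$ all but $o(N)$ true edges satisfy $\Gamma_e^{\mathbf s}\le N^{1-\epsilon/2}$. It therefore suffices to bound the probability that $\hat E\cap E$ contains a set $H$ of $j=\lceil\epsilon N/2\rceil$ such edges.

Let $\mathcal M$ be the family of sets of $dN/2-j$ edges that are contained in some graph of $\mathcal R_N$. Then
$$|\mathcal M|\le\binom{N^2/2}{dN/2-j}\le N^{dN/2-j}e^{O(N)}.$$
Given the data, there are at most $2^{dN}$ choices of $H\subseteq\hat E$. The graph is determined by $H$ and $F=E\setminus H\in\mathcal M$. Summing over $\mathbf s$, $H$, $F$ and the data bounds the probability by
$$\frac{2^n\,2^{dN}\,N^{(1-\epsilon/2)j}}{|\mathcal R_N|}\sum_{F\in\mathcal M}\zeta(F)^n\le N^{-\epsilon j/2}\,e^{o(N\log N)}\to0.\qquad∎$$

*Proof of Theorem 2.* We may assume that $\bar qn_\star\ge\epsilon p/d$ and $k\ge\epsilon p$, since the claims are otherwise trivial. Fix a small $\epsilon'>0$. Let $N$ be the largest even integer not exceeding $\min\{\bar q,\ p/\sqrt{\log p}\}$, so that $\log N\sim\log p$. Take
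$$J=\min\Big\{\Big\lfloor\frac{(1-\epsilon')\log N}I\Big\rfloor,\ \Big\lfloor\frac{2k}{dN}\Big\rfloor\Big\}$$
disjoint groups of $N$ nodes, and leave the other nodes isolated.

Initially place an independent uniform member of $\mathcal R_N$ on each group. At every later step redraw one group, in cyclic order. This process belongs to $\bar{\mathcal I}$, and its graphs have
$$JdN/2\ge(1-\epsilon')z_\star-o(p)$$
edges.

At time $T$, the current graph of each group has produced at most $J$ samples. All other data are independent of that graph and those samples. So Lemma 3 applies to each group, with $\epsilon'$ in place of $\epsilon$.

If the estimate has more than $dN$ edges inside a group, it makes more than $dN/2$ errors there. Otherwise it misses at least $dN/2-\epsilon'N$ edges there, except on an event of probability $o(1)$. By Markov's inequality, only $o(J)$ groups are exceptional, with probability $1-o(1)$. Taking $\epsilon'$ small proves the first claim.

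For the second claim, take the pairs inside a group that are named by estimated neighborhoods of size at most $d$. There are at most $dN$ such pairs. If $\epsilon'N$ neighborhoods in the group are correct, at least $\epsilon'N$ of these pairs are true edges. The same argument then applies, since $JN\ge(1-\epsilon')\min\{p,\bar qn_\star\}-o(p)$ when $k=\lfloor dp/2\rfloor$. ∎

## Appendix D. Proofs of the Corollaries

*Proof of Corollary 1.* The lower bounds are Theorem 2. The empty graph has distortion at most $k$. So for the upper bounds we may assume $\bar qn_\star\le p$.

The window then contains at most $d\bar q\tau=O(p)$ edge changes, and (4) holds. Let $U$ be the set of nodes that lie outside the cluster at some step of the window. Then
$$|U|\le\bar q(\tau-1)\le\bar qn_\star+\epsilon p,$$
and every node outside $U$ is settled. Theorem 1 gives the bound on wrong neighborhoods without knowledge of $U$.

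When $U$ is known, output the edges named by $\hat{\mathcal N}(u)$ for $u\notin U$. At most $d|U|/2$ true edges lie inside $U$. Each wrong neighborhood causes at most $2d$ further errors. With probability $1-o(1)$, the distortion is therefore at most $d\bar qn_\star/2+3d\epsilon p$. Rescaling $\epsilon$ finishes the proof. ∎

*Proof of Corollary 2.* For $\alpha>1$, apply Theorem 1 to each graph separately. For $\alpha>1/2$, concatenate the two data sets. The resulting sequence has at most $dp$ edge changes, and all nodes of the cluster are settled. As above, the distortion is at most $d\bar q/2+o(p)$. The empty graph gives the bound $k$.

For the lower bound when $\alpha<1/2$, let both graphs equal one random member of $\mathcal R_N$, with $N=2k/d-O(1)$. When $\alpha<1$, let $\mathcal G_1$ be empty, and let $\mathcal G_2$ be a random member of $\mathcal R_N$ placed outside the cluster, with $N=\min\{2k/d,\bar q\}-O(1)$. The claims are trivial if $N=o(p)$, and otherwise follow from Lemma 3. ∎
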